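# Optimal Estimation of a Random Parameter in the Unconstrained Multiplicative Intensity Model

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Consider a point process $N$ on $[0,1]$ with intensity $\alpha_tZ_t$. The function $\alpha\ge0$ is non-random and unknown, and the *exposure* $Z$ is an observed predictable process. Put $J_t=I\{Z_t>0\}$, and read $J/Z$ as $0$ where $Z=0$. The estimator of Aalen, 1978, and the quantity it estimates, are

$$\hat A(t)=\int_0^t (J_s/Z_s)\,N(ds),\qquad A^\circ(t)=\int_0^t\alpha_sJ_s\,ds. \tag{1.1}$$

The parameter $A^\circ$ is random.

Millar, 1988, proved that $\hat A$ is locally asymptotically minimax (LAM) at a rate $a_n$. Besides conditions for asymptotic normality, his theorem needs two further things of the exposure. First, $Z/a_n^2$ and $a_n^2J/Z$ must have non-random limits that are reciprocal to each other. Second, the randomness of $A^\circ$ must be asymptotically negligible. He pointed to LAM theory for truly random parameters as an open problem.

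The later treatments of Greenwood and Wefelmeyer, 1990, and Andersen, Borgan, Gill and Keiding, 1993, Ch. VIII, also assume a non-random limit for the normalized exposure. Random information can be handled when the model is locally asymptotically mixed normal; see Jeganathan, 1983, and, for a convolution theorem with random parameters, Clément, Delattre and Gloter, 2013. Efficiency bounds for adaptive experiments appear in Armstrong, 2022, and Shen et al., 2026. All of this work rests on a quadratic expansion of local likelihood ratios.

The present paper uses no such expansion, and it removes both of Millar's requirements. The exposure may be any measurable function of time, of the past of $N$, and of an auxiliary variable whose law is free of $\alpha$, provided it grows at most linearly in $N$. Losses are bounded, uniformly continuous and subconvex. We make two assumptions:

- The parameter $\alpha$ is unconstrained, in the sense that the parameter set is dense among the non-negative integrable functions.
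- Times at which $Z/a_n^2$ is positive but very small contribute little to the variance of $\hat A$.

Theorem 2.1 shows that, asymptotically, no estimator of $A^\circ$ can then improve on $\hat A$ throughout a large $a_n^{-1}$-neighborhood. Hence *$\hat A$ is LAM whenever its own risk is asymptotically constant on these neighborhoods.* This is so if its variance process has a continuous limit which is non-random, or is determined by the auxiliary variable. If the error is measured on the clock of the estimated variance, up to a level that the variance reaches, no convergence is needed at all. The theorem comes from a finite sample inequality with a universal constant, Theorem 2.2. Section 3 gives a convolution theorem and an extension to multivariate processes.

The minimax value can exceed the usual information bound. In Example 4.2 the exposure switches between $n$ and $3n$ at each event. The information bound at $\alpha\equiv1$ has variance $2t/3$, while the exact LAM value, attained by $\hat A$, has variance $5t/6$. Section 4 also shows that neither of our two assumptions can be omitted. In particular, our theorem does not extend to all the constrained parameter sets that Millar's theorem allows, and it does not replace his result for them.

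The proof, in section 5, constructs a prior under which the times of the events say almost nothing about the increments of $\int\alpha$ between them. Three earlier ideas enter. Gamma priors are conjugate for this model (cf. Lo and Weng, 1989). Parameters concentrated where a given measurable function is nearly constant were used by Yu and Chow, 1991, to prove minimaxity of the empirical cdf. Random sequences whose terms do not reveal their ranks were constructed by Gravin, Sun and Tang, 2023.

## 2. LAM property.

At stage $n$, let $\xi_n$ be a random element whose law does not depend on $\alpha$. Let the exposure be

$$Z_{n,t}=z_n\big(t,\xi_n,\{\text{jump times of }N_n\text{ before }t\}\big),\qquad 0\le Z_{n,t}\le b_n(\xi_n)(1+N_{n,t-}), \tag{2.1}$$

where $z_n$ and $b_n$ are measurable and finite. The bound excludes explosion; it involves no integrability and no uniformity in $n$. Let $L^1_+$ be the set of non-negative integrable functions on $[0,1]$. For $\alpha\in L^1_+$, the law $P^n_\alpha$ is specified by the conditional density, given $\xi_n$, of the jump times $t_1<\dots<t_k$, $k\ge0$:

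$$\prod_{i\le k}\alpha_{t_i}Z_{n,t_i}\;\exp\Big\{-\int_0^1\alpha_tZ_{n,t}\,dt\Big\}. \tag{2.2}$$

The variable $\xi_n$ may contain censoring times, a random environment, or Poisson measures that drive other transitions. Nuisance parameters are held fixed. We let competing estimators use all of $(\xi_n,N_n)$, which only strengthens the lower bounds.

Let $\mathbb D$ be the space of right continuous functions on $[0,1]$ with left limits. It carries the supremum norm $\|\cdot\|$ and the $\sigma$-field generated by the coordinates. An estimator is a measurable $\mathbb D$-valued function of the data $(\xi_n,N_n)$.

A *modulus* is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$. A *loss with modulus $\omega$* is a measurable function $l:\mathbb D\to[0,1]$ which is subconvex (symmetric, with convex sets $\{l\le u\}$) and satisfies $|l(x)-l(y)|\le\omega(\|x-y\|)$. Every bounded, uniformly continuous, measurable subconvex loss is of this kind after scaling. A loss is allowed to depend on the data, in a jointly measurable way.

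Fix numbers $a_n\to\infty$ and losses $l_n$ with a common modulus. The risk of an estimator $T$ is

$$R_n(T,\alpha)=E^n_\alpha\, l_n\{a_n(T-A_n^\circ)\}.$$

Let $\mathbf A\subset L^1_+$ be the parameter set, and fix $\alpha_0\in\mathbf A$. Write $A(t)=\int_0^t\alpha_s\,ds$, define $A_0$ in the same way from $\alpha_0$, and put

$$D(n,c)=\{\alpha\in\mathbf A:\ \|A-A_0\|<c/a_n\}.$$

Call $\{\alpha_n\}$ a *local sequence* if $\alpha_n\in D(n,c)$ for some $c$ and all $n$.

**THEOREM 2.1.** (LAM) *Assume (A1) and (A2) below. Then*

$$\lim_{c\uparrow\infty}\liminf_n\ \inf_T\sup_{\alpha\in D(n,c)}\big\{R_n(T,\alpha)-R_n(\hat A_n,\alpha)\big\}=0. \tag{2.3}$$

*In particular, if $R_n(\hat A_n,\alpha_n)$ has the same limit $R_0$ for all local sequences, then*

$$\lim_{c\uparrow\infty}\liminf_n\ \inf_T\sup_{\alpha\in D(n,c)}R_n(T,\alpha)=\lim_{c\uparrow\infty}\lim_n\sup_{\alpha\in D(n,c)}R_n(\hat A_n,\alpha)=R_0. \tag{2.4}$$

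The two assumptions are the following.

**(A1)** $\mathbf A$ is dense in $L^1_+$.

**(A2)** For each $\varepsilon>0$ there is $\eta>0$ such that, for every $c$,

$$\limsup_n\sup_{\alpha\in D(n,c)}P^n_\alpha\Big\{a_n^2\int_0^1\alpha_sZ_{n,s}^{-1}\,I\{0<Z_{n,s}<\eta a_n^2\}\,ds>\varepsilon\Big\}\le\varepsilon .$$

Assumption (A1) holds, for example, if $\mathbf A$ contains all positive $C^\infty$ functions. Assumption (A2) holds whenever the non-zero values of $Z_n/a_n^2$ are bounded away from $0$.

To identify $R_0$, introduce the error process, its predictable variation, and the usual estimate of that variation:

$$X_n=a_n(\hat A_n-A_n^\circ),\qquad \Phi_n(t)=a_n^2\int_0^t\alpha_s\frac{J_{n,s}}{Z_{n,s}}\,ds,\qquad \hat\Phi_n(t)=a_n^2\int_0^t\frac{J_{n,s}}{Z_{n,s}^2}\,N_n(ds).$$

Let $W$ be standard Brownian motion, and let $l$ be a fixed non-random loss.

**Proposition 2.1.** *Assume (A1) and (A2), and suppose that one of the following holds along every local sequence. Then (2.4) holds, with the stated value.*

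*(a) $\Phi_n(t)\to\Phi(t)$ in probability for each $t$, where $\Phi$ is a fixed continuous non-random function. Here $l_n=l$ and $R_0=E\,l(W\circ\Phi)$.*

*(b) $\|\Phi_n-\Phi_n^*\|\to0$ in probability, where the $\Phi_n^*$ are fixed continuous processes that depend on $\xi_n$ alone, and $\Phi_n^*\Rightarrow\Phi$ in $C[0,1]$. Here $l_n=l$ and $R_0=E\,l(W\circ\Phi)$, with $W$ independent of $\Phi$.*

*(c) $P^n_{\alpha_n}\{\Phi_n(1)\ge v\}\to1$ for a fixed $v>0$. Here $l_n(x)=l(x\circ\gamma_n)$, where $\gamma_n(u)=\inf\{t:\hat\Phi_n(t)>uv\}\wedge1$ for $0\le u\le1$, and $R_0=E\,l(v^{1/2}W)$.*

Case (c) applies to *every* exposure (2.1) with $0<C_1\le Z_n/a_n^2\le C_2$, provided $v<A_0(1)/C_2$.

**Remark 2.1.** Let us compare with Millar, 1988, in the usual case where $E^n_\alpha Z_{n,s}$ is always positive, so that his neighborhoods agree with ours. Put $\bar Z=Z_n/a_n^2$. His assumptions (2.9) and (2.10) provide a function $q$ such that, in probability along local sequences,

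$$a_n\int_0^1\alpha_n(1-J_n)\to0,\qquad \Phi_n(t)\to\int_0^t\alpha_0\,q^{-1}I\{q>0\},\qquad\int_0^t\alpha_n\bar Z\to\int_0^t\alpha_0q .$$

For continuous $f\ge0$ it follows that $\int\alpha_nJ_n\bar Z^{-1}(1-f\bar Z)^2$ converges in probability to a constant no larger than $\int_{\{q>0\}}\alpha_0q(f-1/q)^2$. A suitable $f$ makes this arbitrarily small. Since $(1-f\bar Z)^2\ge1/4$ when $\|f\|\bar Z\le1/2$, assumption (A2) follows. Also $a_n\|A_n^\circ-A\|\to0$ in probability. So, for unconstrained parameter sets and with our conventions on losses and estimators, his theorem is an instance of case (a).

Theorem 2.1 is a consequence of an inequality for a single model. Drop the index $n$, and for $\lambda>0$ put

$$\Delta=a^2\int_0^1\alpha_s\,\frac{J_s}{Z_s}\,\frac{\lambda}{Z_s+\lambda}\,ds .$$

Roughly, $\Delta$ is the part of the variance that comes from exposures below $\lambda$. In the next two statements $C$ is a universal constant.

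**THEOREM 2.2.** *Assume (A1). Let $1\le a\le\lambda$, $r>0$ and $0<\delta\le1$. Put $D=\{\alpha\in\mathbf A:\|A-A_0\|<r\}$ and $\chi=(1+A_0(1))/(\lambda r^2)$. Suppose that*

$$P_\alpha\{\Delta>\delta^3\}\le\delta\quad\text{for all }\alpha\in D. \tag{2.5}$$

*Then for every loss with modulus $\omega$ and every estimator $T$,*

$$\sup_{\alpha\in D}\{R(T,\alpha)-R(\hat A,\alpha)\}\ \ge\ -C\{\omega(\delta)+\delta+\chi\}.$$

The main step is to find a prior under which the error $X=a(\hat A-A^\circ)$ is, given the data, nearly a mixture of *centred* Gaussian processes.

**Proposition 2.2.** *Under the hypotheses of Theorem 2.2 there is a prior $\pi$ on $L^1_+$ with $\pi\{\|A-A_0\|\ge r\}\le9\chi$ and the following property. Draw $\alpha$ from $\pi$ and the data from $P_\alpha$. On an extension of the probability space there are a $\sigma$-field $\mathcal G$ containing the data, and a process $Y$ which, given $\mathcal G$, is a finite dimensional centred Gaussian element of $\mathbb D$, such that*

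$$|EF(X)-EF(Y)|\le C\{\omega(\delta)+\delta+\chi\}. \tag{2.6}$$

*This holds for every modulus $\omega$ and every measurable, possibly data dependent, $F:\mathbb D\to[0,1]$ with $|F(x)-F(y)|\le\omega(\|x-y\|)$.*

Propositions 2.1 and 2.2 are proved in section 5.

**Proof of Theorem 2.2.** We first pass from $\mathbf A$ to $L^1_+$. If $\alpha_k\to\alpha$ in $L^1$, then along a subsequence $\alpha_k\to\alpha$ a.e., and the densities (2.2) converge a.e. By Scheffé's lemma, $P_{\alpha_k}\to P_\alpha$ in total variation. The corresponding targets differ by at most $\int|\alpha_k-\alpha|$. Hence every risk is an $L^1$-continuous function of $\alpha$. By Fatou's lemma, $P_\alpha\{\Delta>\delta^3\}$ is lower semicontinuous in $\alpha$. So (2.5), and the supremum in the theorem, are unaffected if $\mathbf A$ is replaced by $L^1_+$.

Put $U=a(T-\hat A)$, a function of the data. Anderson's inequality (Anderson, 1955) states that translating a finite dimensional centred Gaussian vector cannot decrease its expected subconvex loss. Applied conditionally on $\mathcal G$, it gives $E\,l(U+Y)\ge E\,l(Y)$. Now use (2.6) with $F=l(U+\cdot)$ and with $F=l$:

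$$\int\{R(T,\alpha)-R(\hat A,\alpha)\}\,\pi(d\alpha)\ge-2C\{\omega(\delta)+\delta+\chi\}.$$

The integrand lies in $[-1,1]$, so the integral exceeds its supremum over $D$ by at most $18\chi$. ∎

**Proof of Theorem 2.1.** Fix $\delta\in(0,1]$, and take $\eta$ from (A2) with $\varepsilon=\delta^3/2$. Put

$$\kappa=\frac{\delta^3\eta^2}{2(1+A_0(1))},\qquad\lambda=\kappa a_n^2,\qquad r=c/a_n .$$

For $\alpha\in D(n,c)$ and large $n$, the times at which $Z_n\ge\eta a_n^2$ contribute at most $\kappa A(1)/\eta^2\le\delta^3/2$ to $\Delta$. The other times contribute at most the integral in (A2). So for large $n$ we have (2.5), and also $1\le a_n\le\lambda$. By Theorem 2.2, the $\liminf$ in (2.3) is at least

$$-C\{\omega(\delta)+\delta+(1+A_0(1))/(\kappa c^2)\}.$$

Since $\kappa$ does not depend on $c$, we may let $c\uparrow\infty$ and then $\delta\downarrow0$. The choice $T=\hat A_n$ gives the opposite inequality, and (2.3) follows.

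If $R_n(\hat A_n,\alpha_n)\to R_0$ along all local sequences, the convergence is uniform on each $D(n,c)$. Then (2.3) gives (2.4). ∎

## 3. Convolution theorem and complements.

Call $\{T_n\}$ *regular with limit $G$* if $G$ is a probability on $C[0,1]$ and, along every local sequence, the finite dimensional distributions of $a_n(T_n-A_n^\circ)$ converge to those of $G$.

**Proposition 3.1: convolution.** *Assume (A1), (A2) and condition (a) of Proposition 2.1. Then $\hat A_n$ is regular, and its limit is the law $\nu_0$ of $W\circ\Phi$. If $T_n$ is regular with limit $G$, then $G=\mu*\nu_0$ for some probability $\mu$ on $C[0,1]$.*

The proof is in section 5.

**Complement 3.1: wider neighborhoods.** Replace the radius $c/a_n$ by $c/a_n^{1/2}$, and keep (A1). Then the ordinary conditions for a martingale central limit theorem can take the place of (A2). Suppose that, uniformly on each of these neighborhoods, $\Phi_n(1)$ is bounded in probability as $n\to\infty$, and

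$$L_n(\varepsilon)=a_n^2\int_0^1\alpha_sZ_{n,s}^{-1}I\{0<Z_{n,s}<a_n/\varepsilon\}\,ds\to0\quad\text{in probability, for every }\varepsilon>0. \tag{3.1}$$

With $\lambda=a_n$ we have $\Delta\le L_n(\varepsilon)+\varepsilon\Phi_n(1)$ and $\lambda r^2=c^2$. So Theorem 2.2 again gives (2.3).

**Complement 3.2: multivariate processes.** Let $N^1,\dots,N^k$ have no common jumps and have intensities $\alpha^hZ^h$. Each $Z^h$ has the form (2.1), with dependence on the past of all components and with the total count in the bound. Use the maximum of the $k$ supremum norms, and sum $A_0(1)$, $\Delta$ and the integral in (A2) over $h$. If $\mathbf A$ is dense in $(L^1_+)^k$, then Theorems 2.1 and 2.2 hold, with $C$ depending on $k$. The changes in the proof are given after the proof of Proposition 2.2.

## 4. Exposures without a deterministic limit.

Throughout this section $a_n=n^{1/2}$ and $\alpha_0\equiv1$. We write $M_n=N_n-\int\alpha Z_n\,ds$. The parameter set is $L^1_+$ unless another is named.

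**Example 4.1: intermittent observation.** Let $\xi$ be a stationary irreducible Markov chain in continuous time. Its state space is a finite subset of $[0,\infty)$ containing $0$ and at least one other point. Put $Z_{n,t}=n\,\xi(k_nt-)$ and $g(x)=x^{-1}I\{x>0\}$. Then (A2) holds, and $\Phi_n(t)=\int_0^tg(\xi(k_ns))\,A(ds)$.

If $k_n\equiv1$, case (b) of Proposition 2.1 applies with $\Phi(t)=\int_0^tg(\xi(s))\,ds$, since $\xi$ has finitely many jumps on $[0,1]$.

If $k_n\to\infty$, the variance of $\Phi_n(t)$ is at most $C_1\iint e^{-C_2k_n|s-u|}A(ds)A(du)$. This tends to $0$ along local sequences, because $A$ converges uniformly to a continuous function. So case (a) applies, with $\Phi(t)=t\,Eg(\xi(0))$.

In both cases $\hat A_n$ is LAM for $A_n^\circ$. When $k_n=o(n)$, the fluctuations of $A^\circ_n$ at $\alpha_0$ have order $k_n^{-1/2}$, and so are much larger than the estimation error.

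**Example 4.2: feedback at every event.** Let $Z_{n,t}=n$ when $N_{n,t-}$ is even, and $Z_{n,t}=3n$ when it is odd. Assumption (A2) holds. The parity of $N_n$ is a two state Markov chain with rates $1$ and $3$, run to time $nA(t)$. Its stationary law is $(3/4,1/4)$. By the ergodic theorem, along every local sequence,

$$\Phi_n(t)\to5t/6,\qquad n^{-1}\int_0^t\alpha Z_n\,ds\to3t/2 .$$

So $\hat A_n$ is LAM, and the minimax value is $E\,l((5/6)^{1/2}W)$. The information in a fixed direction $\alpha=1+hn^{-1/2}$ is $\frac32\int h^2$, which gives only the lower bound $E\,l((2/3)^{1/2}W)$.

The same model shows that (A1) cannot be omitted. Let $\mathbf A$ be the set of non-negative functions with Lipschitz constant at most $1$. For each Lipschitz $h$ it contains $1+hn^{-1/2}$ when $n$ is large, so it is radial at $\alpha_0$ in Millar's sense. Define

$$T_n(t)=t+\frac2{3n}\Big(N_{n,t}-\int_0^tZ_n\,ds\Big),\qquad \psi=(-1)^{N_n}.$$

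We have $2Z_n/(3n)-1=-\psi_-Z_n/(3n)$ and $d\psi=-2\psi_-\,dN_n$. Therefore

$$T_n-A=\frac{2}{3n}M_n+\frac1{6n}\int(1-\alpha^{-1})\,d\psi+\frac1{3n}\int(1-\alpha^{-1})\psi_-\,dM_n .$$

Local sequences in this parameter set converge uniformly to $1$. The last term is thus $o_P(n^{-1/2})$, and integration by parts shows that the middle term is $O(n^{-1})$. Hence $n^{1/2}(T_n-A)\Rightarrow(2/3)^{1/2}W$ along all local sequences. So $\hat A_n$ is not LAM on this set for the loss $\|x\|\wedge1$.

**Example 4.3: short intervals of low exposure.** On the neighborhoods $D(n,c)$, assumption (A2) cannot be replaced by (3.1), even if $Z_n>0$ and $\Phi_n$ has a continuous non-random limit. The example chooses a scale at random, a device used for prediction by Drucker, 2013.

Let $m=\lfloor(\log_2n)/8\rfloor$, and let $k=k_n$ be a power of $2$ with $k\to\infty$ and $k^2/m\to0$. The variable $\xi_n$ records the following choices. Draw $\rho$ uniformly from $\{m+1,\dots,2m\}$, and put $\ell=2^{-\rho}\ge n^{-1/4}$. In each block $[(j-1)/k,j/k)$ choose uniformly a dyadic interval of length $4\ell$. Call its first three quarters $G_j^-,G_j,G_j^+$. Let $Z_n=nk\ell$ on $\bigcup_jG_j$, and $Z_n=n$ elsewhere.

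Since $Z_n\ge n^{3/4}$, (3.1) holds. Along a local sequence each quarter has $A$-mass $\ell(1+o(1))$, uniformly. So $\Phi_n(t)\to2t$ and $X_n\Rightarrow2^{1/2}W$.

For a function $f$, let $\partial_jf$ be its average over $G_j^+$ minus its average over $G_j^-$. Define

$$T_n(t)=\hat A_n(t)-\sum_{j\le kt}\partial_j(\hat A_n-A_0).$$

Put $H=n^{1/2}(A-A_0)$, so that $\|H\|\le c$. Then

$$n^{1/2}(T_n-A)(t)=X_n(t)-\sum_{j\le kt}\partial_jX_n-\sum_{j\le kt}\partial_jH. \tag{4.1}$$

Let $H_i$ be the average of $H$ over dyadic intervals of length $2^{-i}$. Given $\rho$, the mean of $(\partial_jH)^2$ is at most $8$ times the average of $(H_\rho-H_{\rho-2})^2$ over block $j$. By orthogonality of martingale differences, these averages sum over $\rho$ to at most $2c^2$. Hence $E(\partial_jH)^2\le16c^2/m$, and the last sum in (4.1) is uniformly $O_P(k/m^{1/2})=o_P(1)$.

Next, $\partial_jX_n$ differs from the increment of $X_n$ over $G_j$ by a variable with mean square $O(2^{-m})$, because $Z_n=n$ on $G_j^\pm$. The sum of these differences is negligible. So is the oscillation of $X_n$ within any one $G_j$, since $X_n$ has a continuous limit. Thus (4.1) is uniformly within $o_P(1)$ of $\int_0^tI\{s\notin\bigcup_jG_j\}\,X_n(ds)$, which converges to $W$. The estimator $T_n$ halves the asymptotic variance of $\hat A_n$ along every local sequence.

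## 5. Proofs.

We use three published results. For a vector $x$ and an index set $S$, write $x_S=(x_j)_{j\in S}$, and put $\max\emptyset=0$. Write $d_{TV}$ for the total variation distance between the laws of two random elements.

**(F1)** (Gravin, Sun and Tang, 2023, Lemma 2.4.) For each $m$ and $\varepsilon>0$ there are bounded random positive integers $\rho_1<\dots<\rho_m$ such that $d_{TV}(\rho_S,\rho_{S'})\le\varepsilon$ whenever $|S|=|S'|$.

**(F2)** (Sakhanenko, 1985.) Finitely many independent centred variables $V_i$ can be coupled with independent centred normal variables $V_i'$ of the same variances so that
$$E\max_k\Big|\sum_{i\le k}(V_i-V_i')\Big|^3\le C\sum_iE|V_i|^3,$$
where $C$ is universal.

**(F3)** (Rebolledo, 1980; Andersen et al., 1993, Theorem II.5.1.) Consider a sequence of locally square integrable martingales starting at $0$. Suppose that their predictable variations converge in probability to a continuous non-random $\Phi$. Suppose also that, for each $\varepsilon$, the predictable variations due to jumps larger than $\varepsilon$ tend to $0$ in probability. Then the martingales converge in law to $W\circ\Phi$, and their quadratic variations converge to $\Phi$ in probability, uniformly on compact intervals.

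### (5.A). Random times that conceal their ranks.

**Lemma 5.1.** *Let $I$ be a bounded open interval and $\zeta(dy)$ a finite measure. Let $g(t,y,x)$ be a bounded measurable $\mathbb R^2$-valued function of $t\in I$, of $y$, and of a finite set $x\subset I$. Given $m$ and $\varepsilon>0$, there are $h>0$ and random times $t_1<\dots<t_m$ such that the intervals $[t_j,t_j+h]$ are disjoint and lie in $I$, and the following hold. For every $v\in[0,1]^m$ and $S\subset\{1,\dots,m\}$, with $t^v=t+hv$,*

*(i) $d_{TV}\big(t^v_S,(t_1,\dots,t_{|S|})\big)\le\varepsilon$;*

*(ii) $\int E\,|g(t^v_k,y,t^v_S)-g(t^v_{k'},y,t^v_S)|\,\zeta(dy)\le\varepsilon$ for all $k,k'>\max S$.*

**Proof.** Take $\rho$ from (F1) with $\varepsilon/4$, and let $\rho_m\le q$. Let $U_1,\dots,U_m$ be uniform on $[1,2]$, independent of each other and of $\rho$. Put

$$t_j=\inf I+\sum_{i\le j}\ell_{\rho_i}U_i .$$

The positive constants $\ell_1,\dots,\ell_q$ will be chosen successively, subject to $\ell_1<|I|/(2m+1)$ and $\ell_{i+1}\le\ell_i/L$. Here $L>1$ satisfies $4m^2/L\le\varepsilon/4$. We first obtain (i) and (ii) for $v=0$, with $\varepsilon/2$ in place of $\varepsilon$.

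Let $S=\{j_1<\dots<j_k\}$, and condition on $\rho$. The successive differences of $(\inf I,t_S)$ are sums over disjoint blocks of indices. Replacing such a sum by its first term changes its law by at most $2m/L$ in total variation. The joint law of the first terms depends on $\rho$ only through

$$(\rho_1,\rho_{j_1+1},\dots,\rho_{j_{k-1}+1}),$$

and it does so by a kernel which is the same for all $S$ of size $k$. By (F1), the laws of $t_S$ for any two such sets are within $\varepsilon/4+4m^2/L\le\varepsilon/2$. This gives (i).

For (ii), let $k=\max S+1$ and $k'>k$, and again condition on $\rho$. The vector $(t_S,t_k)$ has a bounded density, determined by $\ell_1,\dots,\ell_{\rho_k}$. The difference $t_{k'}-t_k$ is independent of this vector and is at most $2m\ell_{\rho_k+1}$. By continuity of translation in $L^1$, and dominated convergence in $y$,

$$\int E\big[\,|g(t_k+u,y,t_S)-g(t_k,y,t_S)|\ \big|\ \rho\,\big]\,\zeta(dy)\to0\qquad(u\downarrow0). \tag{5.1}$$

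Suppose $\ell_1,\dots,\ell_i$ have been chosen. There are finitely many pairs $(\rho,S)$ with $\rho_k=i$. Choose $\ell_{i+1}$ so small that, for all of them, the left side of (5.1) is at most $\varepsilon/4$ when $0\le u\le2m\ell_{i+1}$. The triangle inequality now gives (ii).

Finally, $(t_1,\dots,t_m)$ has a density, so $\sup_vd_{TV}(t^v,t)\to0$ as $h\downarrow0$. Since $g$ is bounded and $\zeta$ is finite, any sufficiently small $h<\ell_q$ will do. ∎

### (5.B). The prior and its posterior.

Fix one model (2.1), a number $\lambda>0$, and disjoint open intervals $I_1<\dots<I_p$ in $[0,1]$. A *clock* for $I_j$ is a strictly increasing map $\tau_j:[0,\infty)\to I_j$ which is piecewise $C^1$ with positive derivative. It may have finitely many jumps.

Let $\tau_1,\dots,\tau_p$ be random clocks, and let $\theta_1,\dots,\theta_p$ be exponential with rate $\lambda$. These variables and $\xi$ are all independent. On $I_j$, let $\alpha$ be the density of the image under $\tau_j$ of Lebesgue measure on $[0,\theta_j)$. Elsewhere let $\alpha=0$. This defines a prior, under which $\int_{I_j}\alpha=\theta_j$. Generate $N$ according to (2.2).

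List the jump times of $N$, together with the $p$ *end points* $\tau_j(\theta_j)$, as $s_1<\dots<s_K$. Put $s_0=0$. Let $d_i=1$ if $s_i$ is a jump time and $d_i=0$ if it is an end point. Put

$$w_i=A(s_i)-A(s_{i-1}),\qquad Z_i=Z_{s_i},\qquad J_i=J_{s_i},\qquad\mathcal G=\sigma(\xi,d,s).$$

The data and the $Z_i$ are $\mathcal G$-measurable.

Let $j(i)$ be the index of the interval that contains $s_i$. Let $u_i$ be the sum of those $w_{i'}$ with $i'\le i$ and $j(i')=j(i)$. Both are functions of $(d,w)$, and $s_i=\tau_{j(i)}(u_i)$. Substitute $t=\tau_j(u)$ in (2.2), and multiply by the densities of the $\theta_j$. This shows that the density of $(d,w)$ given $(\xi,\tau)$ is

$$f=\prod_{i\le K}\{d_iZ_i+(1-d_i)\lambda\}\exp\Big\{-\lambda w_i-\int_{u_i-w_i}^{u_i}Z_{\tau_{j(i)}(u)}\,du\Big\}. \tag{5.2}$$

**Lemma 5.2.** *For each $\varepsilon>0$ the laws of the clocks can be chosen so that*

*(a) $P\big\{\sum_i|A^\circ(s_i)-A^\circ(s_{i-1})-J_iw_i|>\varepsilon\big\}\le\varepsilon$;*

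*(b) $d_{TV}\big((\xi,d,s,w),(\xi,d,s,w^*)\big)\le\varepsilon$, where $w_i^*=e_i/(Z_i+\lambda)$ and the $e_i$ are i.i.d. standard exponential variables independent of $\mathcal G$.*

**Proof.** It is enough to obtain these bounds with a fixed multiple of $\varepsilon$.

*Step 1: truncation.* By (2.1) and Gronwall's inequality, $E(N_1\mid\xi,\alpha)\le\exp\{b(\xi)A(1)\}$. The law of $(\xi,A(1))$ does not depend on the clocks. So there is an integer $M$ such that $pMe^{-\lambda M}\le\varepsilon$ and, whatever the clocks, the event

$$\Omega=\{b(\xi)\le M;\ \text{each }I_j\text{ contains at most }M\text{ of the }s_i;\ \text{each }w_i\le M\}$$

has probability at least $1-\varepsilon$. Below, $C'$ denotes constants that depend only on $M$, $p$ and $\lambda$.

Identify $(d,w)$ with $p$ finite sequences, the $j$th consisting of the $w_i$ with $j(i)=j$. Let $\nu$ be Lebesgue measure on the disjoint union of the cubes $(0,M]^k$, $1\le k\le M$. Let $\mu'$ be the law of $\xi$ restricted to $\{b\le M\}$. Define the finite measure

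$$Q=\mu'\otimes\text{law}(\tau)\otimes\nu^{\otimes p}.$$

The law of $(\xi,\tau,d,w)$, restricted to $\Omega$, is $f\cdot Q$. Under $Q$ we have $Z\le M'=M(1+pM)$.

Let $f^*$ be (5.2) with each integral replaced by $Z_iw_i$. It is a function of $(\xi,d,s,w)$ alone. Put

$$\Gamma=\sum_i\int_{u_i-w_i}^{u_i}\big(|Z_{\tau_{j(i)}(u)}-Z_i|+|J_{\tau_{j(i)}(u)}-J_i|\big)\,du .$$

Under $Q$ we have $f,f^*,\Gamma\le C'$ and $|f-f^*|\le C'\Gamma$. The sum in (a) is at most $\Gamma$.

*Step 2: choice of the clocks.* Fix an integer $m\ge M$ and a number $\varepsilon'>0$, and put $\beta=M^2/m$. Call $[(k-1)\beta,k\beta)$ the $k$th *slot*, for $1\le k\le m$.

Suppose that the laws of $\tau_1,\dots,\tau_{j-1}$ have been chosen. Let $x'$ be the set of jump times in $I_1\cup\dots\cup I_{j-1}$, and put $y=(\xi,x')$. Then $y$ is a function of $\xi$, the first $j-1$ clocks and the first $j-1$ sequences. Let $\zeta$ be the image under this function of the corresponding factors of $Q$. Apply Lemma 5.1, with $m$ and $\varepsilon'$, to the left half of $I_j$ and to

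$$g(t,y,x)=\big(z(t,\xi,x'\cup x)\wedge M',\ I\{z(t,\xi,x'\cup x)>0\}\big).$$

Let $\tau_j$ map the $k$th slot affinely onto $[t_k,t_k+h)$. Let it map $[M^2,\infty)$ onto the right half of $I_j$ by a fixed increasing diffeomorphism. Only the *laws* of the earlier clocks were used here, so $\tau_j$ can be taken independent of those clocks and of $\xi$.

The set where some $w_i\le\beta$ has $Q$-measure at most $C'\beta$. Fix the $j$th sequence, with all its terms greater than $\beta$. Apart from a null set of such sequences, its partial sums $u_i$ lie in distinct slots. Take one of these indices $i$, and a point $u\in(u_i-w_i+\beta,\,u_i-\beta)$. Let $k<k'$ be the slots of $u$ and $u_i$. Let $S$ be the set of slots of the earlier partial sums, all of which correspond to jumps. Then $k>\max S$. For a vector $v$ determined by $u$ and the fixed sequence,

$$(Z,J)_{\tau_j(u)}=g(t_k^v,y,t_S^v),\qquad(Z_i,J_i)=g(t_{k'}^v,y,t_S^v).$$

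Apply Lemma 5.1(ii), and then integrate over $u$ and the remaining factors of $Q$. For each $i$, the omitted values of $u$ have measure at most $2\beta$. Therefore

$$\int\Gamma\,dQ\le C'(\beta+\varepsilon'). \tag{5.3}$$

Now fix all of $(d,w)$, with every $w_i>\beta$. By Lemma 5.1(i), the law of $(\tau_{j(i)}(u_i))_{i\le K}$ is within $p\varepsilon'$ of a law $\Pi_d$ that depends only on $d$. Under $Q$, this vector is $s$, and it does not involve $\xi$.

*Step 3: conclusion.* By Step 2, the law of $(\xi,d,s,w)$ restricted to $\Omega$ differs in variation norm by at most $C'(\beta+\varepsilon')$ from the measure

$$P'=f^*(\xi,d,s,w)\ \mu'(d\xi)\,\Pi_d(ds)\,\nu^{\otimes p}(d,dw).$$

Choose $m$ large and $\varepsilon'$ small, so that this difference is at most $\varepsilon$ and $\int\Gamma f\,dQ\le\varepsilon^2$. Markov's inequality then bounds the probability in (a) by $2\varepsilon$.

For fixed $(\xi,d,s)$, the function $f^*$ is proportional to $\prod_i e^{-(Z_i+\lambda)w_i}$. So under $P'$ the $w_i$ are conditionally independent exponential variables with rates $Z_i+\lambda$, each conditioned to be at most $M$. Let $\mathcal K$ be the Markov kernel that keeps $(\xi,d,s)$ and draws $w$ afresh from these exponential laws, without the conditioning. Since $pMe^{-\lambda M}\le\varepsilon$, the variation norm of $P'-P'\mathcal K$ is at most $2\varepsilon(1+\varepsilon)$. The full law of $(\xi,d,s,w)$ is within $2\varepsilon$ of $P'$, and $\mathcal K$ does not increase variation norms. This proves (b). ∎

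### (5.C). Proofs of the propositions.

**Proof of Proposition 2.2.** As shown at the start of the proof of Theorem 2.2, (2.5) holds for all $\alpha\in L^1_+$ with $\|A-A_0\|<r$.

Let $p=\max\{1,\lceil\lambda A_0(1)\rceil\}$. Divide $[0,1]$ into $p$ consecutive non-degenerate intervals, called cells. Each has $A_0$-mass $1/\lambda$, except that the last may have less. Let $I_j$ be a non-empty open subinterval of the $j$th cell. Let $\pi$ be the prior of Lemma 5.2, with $\varepsilon=\delta/a$.

*The prior is local.* Since $A$ and $A_0$ are monotone,

$$\|A-A_0\|\le\lambda^{-1}+\max_{j\le p}|\theta_1+\dots+\theta_j-j/\lambda| .$$

Doob's inequality gives $E\|A-A_0\|^2\le9p/\lambda^2\le9(1+A_0(1))/\lambda$. Hence $\pi\{\|A-A_0\|\ge r\}\le9\chi$, and by (2.5),

$$P\{\Delta>\delta^3\}\le\delta+9\chi. \tag{5.4}$$

*The posterior is centred near $\hat A$.* For a vector $x=(x_1,\dots,x_K)$, let $[x]$ be the step function $t\mapsto\sum_{s_i\le t}x_i$. Products of vectors are taken coordinatewise. Put

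$$\sigma_i=\frac{aJ_i}{Z_i+\lambda},\qquad B=a\hat A-[\sigma],\qquad\Lambda=\sum_i\sigma_i^3 .$$

Condition on $(\xi,\tau)$, and place the $i$th point at $w_1+\dots+w_i$ on a new time axis. By (5.2) this gives a two type point process, stopped at its $p$th point of type $0$. Points of type $1$ have intensity equal to the current exposure $Z$, and points of type $0$ have intensity $\lambda$. Lebesgue measure on the new axis corresponds to $\alpha_t\,dt$.

On this axis $B$ moves only by jumps. At a point of type $1$ it jumps by $a\lambda J/\{Z(Z+\lambda)\}$. At a point of type $0$ it jumps by $-aJ/(Z+\lambda)$. The two compensators cancel, so $B$ is a local martingale. The sum of its squared jumps has a compensator with density

$$a^2J\Big\{\frac{\lambda^2}{Z(Z+\lambda)^2}+\frac{\lambda}{(Z+\lambda)^2}\Big\}=\frac{a^2J\lambda}{Z(Z+\lambda)}. \tag{5.5}$$

The total integral of (5.5) is $\Delta$. The running sum of the $\sigma_i^3$ has a compensator with density $a^3J/(Z+\lambda)^2$. This is at most (5.5), because $a\le\lambda$.

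Stop both processes when the integral of (5.5) first exceeds $\delta^3$. By monotone convergence, the integral up to that time is at most $\delta^3$. Hence

$$E[\|B\|^2;\Delta\le\delta^3]\le4\delta^3,\qquad E[\Lambda;\Delta\le\delta^3]\le\delta^3 .$$

A modulus is concave and subadditive. So Jensen's inequality and (5.4) give

$$E\,\omega(\|B\|)+E\,\omega(\Lambda^{1/3})\le C\{\omega(\delta)+\delta+\chi\}. \tag{5.6}$$

*The posterior is nearly Gaussian.* We have the identity

$$X=[\sigma-aJw]+B+a([Jw]-A^\circ).$$

The function $A^\circ$ is non-decreasing and is constant after $s_K$. So Lemma 5.2(a) shows that the last term has norm at most $\max_iaJ_iw_i+\delta$, except with probability at most $\delta$. Therefore

$$|EF(X)-EF([\sigma-aJw])|\le E\,\omega(\|B\|)+E\,\omega(\max_iaJ_iw_i)+\omega(\delta)+\delta .$$

By Lemma 5.2(b), we may replace $aJ_iw_i$ by $\sigma_ie_i$ in the two expectations where it occurs, at a total cost of $2\delta$.

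Let $g_i$ be i.i.d. standard normal variables, independent of everything else, and put $Y=[\sigma g]$. Given $\mathcal G$, the function $F$, the times $s_i$ and the numbers $\sigma_i$ are fixed. Conditionally, $E\max_i(\sigma_ie_i)^3\le6\Lambda$, and (F2) applies to $V_i=\sigma_i(1-e_i)$. It follows that

$$E\{\omega(\max_i\sigma_ie_i)\mid\mathcal G\}+\big|E\{F([\sigma-\sigma e])-F(Y)\mid\mathcal G\}\big|\le C\,\omega(\Lambda^{1/3}).$$

Together with (5.6), this proves (2.6). ∎

**Proof of Complement 3.2.** Form the cells separately for each $A_0^h$. Inside the cells choose open intervals which are all disjoint. On an interval belonging to component $h$, only $\alpha^h$ is to be non-zero. The type of a jump is then determined by its time. So $\sum_hN^h$ follows a model (2.1), with exposure $Z^h$ on the intervals of component $h$, and Lemma 5.2 applies to it.

Now carry out the three parts of the last proof for each component, using only the points $s_i$ in its intervals. Different components use different $e_i$, so (F2) may be applied to each of them independently. Summing the errors over $h$ gives (2.6). The deductions of Theorems 2.2 and 2.1 are unchanged. ∎

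**Proof of Proposition 2.1.** Fix a local sequence. By Theorem 2.1 it is enough to show that $R_n(\hat A_n,\alpha_n)\to R_0$.

Assumption (A2) implies (3.1), because $a_n/\varepsilon<\eta a_n^2$ for large $n$. It also implies that $\Phi_n(1)$ is bounded in probability as $n\to\infty$, because the times with $Z_n\ge\eta a_n^2$ contribute at most $A(1)/\eta$.

Stop $X_n$ when $\Phi_n$ exceeds $n$. This changes it with probability tending to $0$, and makes it a square integrable martingale with continuous predictable variation $\Phi_n$. Change time by the inverse of $\Phi_n$, and continue after time $\Phi_n(1)$ with an independent Brownian motion. We obtain a martingale $W_n$ with predictable variation $u$ at time $u$. Since $X_n$ is constant wherever $\Phi_n$ is, $X_n=W_n\circ\Phi_n$. The quadratic variation of $W_n$ at time $\Phi_n(t)$ is $\hat\Phi_n(t)$. By (3.1) and (F3),

$$W_n\Rightarrow W,\qquad\|\hat\Phi_n-\Phi_n\|\to0\ \text{ in probability}. \tag{5.7}$$

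The process $W_n$ is also a martingale conditionally on $\xi_n$. Choose $\varepsilon_n\to0$ with $P\{L_n(\varepsilon_n)>\varepsilon_n\}\le\varepsilon_n^2$. The conditional probability of this event is at most $\varepsilon_n$ for a set of values of $\xi_n$ having probability at least $1-\varepsilon_n$. Along any sequence of such values, (F3) applies. So the conditional law of $W_n$ given $\xi_n$ converges in probability to the law of $W$.

In case (b) it follows that $(W_n,\Phi_n)\Rightarrow(W,\Phi)$ with independent components, and so $X_n\Rightarrow W\circ\Phi$. Case (a) is a special case of (b), because pointwise convergence of monotone functions to a continuous limit is uniform.

In case (c), on the event $\{\Phi_n(1)\ge v\}$ we have
$$\sup_{u\le1}|\Phi_n(\gamma_n(u))-uv|\le\|\hat\Phi_n-\Phi_n\|.$$
So (5.7) gives $X_n\circ\gamma_n\Rightarrow W(v\,\cdot)$, which has the law of $v^{1/2}W$.

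In each case the limit has continuous paths, so the expected losses converge. ∎

**Proof of Proposition 3.1.** The regularity of $\hat A_n$ was shown in the last proof.

For $\delta>0$, choose $\kappa$ and $\lambda$ as in the proof of Theorem 2.1, and choose $c$ so large that $\chi\le\delta$. For large $n$, let $E$ denote expectation under the corresponding prior of Proposition 2.2. Write $\approx$ for equality up to an error which vanishes as $n\to\infty$ and then $\delta\downarrow0$. For a regular estimator, characteristic functions converge uniformly on $D(n,c)$. By $L^1$-continuity, they converge uniformly over all $\alpha\in L^1_+$ with $\|A-A_0\|<c/a_n$.

Let $\varphi$ be a finite linear combination of coordinates. Put $v(\varphi)=\operatorname{Var}\varphi(W\circ\Phi)$ and $V=\operatorname{Var}\{\varphi(Y)\mid\mathcal G\}$. Apply (2.6) to real and imaginary parts. For each real $y$,

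$$E\,e^{-y^2V/2}\approx E\,e^{iy\varphi(X_n)}\approx e^{-y^2v(\varphi)/2}.$$

The values $y=1$ and $y=\sqrt2$ give $E(e^{-V/2}-e^{-v(\varphi)/2})^2\approx0$. With $U_n=a_n(T_n-\hat A_n)$, a second use of (2.6) gives

$$\int e^{i\varphi}\,dG\approx E\,e^{i\varphi(U_n+X_n)}\approx E\big\{e^{i\varphi(U_n)}e^{-V/2}\big\}\approx e^{-v(\varphi)/2}\,E\,e^{i\varphi(U_n)} .$$

Hence $\varphi\mapsto e^{v(\varphi)/2}\int e^{i\varphi}dG$ is positive definite. It equals $1$ at $0$ and is continuous on finite dimensional subspaces. By the theorems of Bochner and Kolmogorov, it is the characteristic functional of a process $Y'$ indexed by the rationals in $[0,1]$.

Take $W$ independent of $Y'$. On the rationals, $Y'+W\circ\Phi$ has the law prescribed by $G$, and so its paths are uniformly continuous. The same is then true of $Y'$. Let $\mu$ be the law of its continuous extension. ∎

## References

Aalen, O.O. (1978). Nonparametric inference for a family of counting processes. *Ann. Statist.* **6**, 701-726.

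Andersen, P.K., Borgan, Ø., Gill, R.D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer, New York.

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170-176.

Armstrong, T.B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Clément, E., Delattre, S. and Gloter, A. (2013). An infinite dimensional convolution theorem with applications to the efficient estimation of the integrated volatility. *Stoch. Proc. Appl.* **123**, 2500-2521.

Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* **5**.

Gravin, N., Sun, E. and Tang, Z.G. (2023). Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. *Proc. 64th IEEE Symp. Foundations of Computer Science.* arXiv:2204.01418.

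Greenwood, P.E. and Wefelmeyer, W. (1990). Efficiency of estimators for partially specified filtered models. *Stoch. Proc. Appl.* **36**, 353-370.

Jeganathan, P. (1983). Some asymptotic properties of risk functions when the limit of the experiment is mixed normal. *Sankhyā A* **45**, 66-87.

Lo, A.Y. and Weng, C.S. (1989). On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. *Ann. Inst. Statist. Math.* **41**, 227-245.

Millar, P.W. (1988). Optimal estimation in the non-parametric multiplicative intensity model. Technical Report 173, Department of Statistics, University of California, Berkeley.

Rebolledo, R. (1980). Central limit theorems for local martingales. *Z. Wahr.* **51**, 269-286.

Sakhanenko, A.I. (1985). Estimates in the invariance principle. *Trudy Inst. Mat. (Novosibirsk)* **5**, 27-44.

Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

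Yu, Q. and Chow, M.S. (1991). Minimaxity of the empirical distribution function in invariant estimation. *Ann. Statist.* **19**, 935-951.
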